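# Optimal Auxiliary Distributions for Online Particle Filters

Claude

*Autonomous unpublished manuscript*

## Summary

Perfect adaptation makes all the weights of an Auxiliary Particle Filter (APF) equal, and is commonly taken as the ideal for a filter which cannot look ahead. We show that it can need super-polynomially more particles than the best filter, and we identify what should replace it. Observations are drawn from the model, and failure means that the likelihood estimate misses a given relative tolerance, either in a single run or in a stationary pseudo-marginal chain.

For general state-space models we bound the failure probability of every online, conditionally unbiased particle method from below. At fixed tolerance, an idealised APF with Poisson resampling matches this bound up to factors linear in the horizon and logarithmic in the failure probability. For products of finite models over a fixed horizon we obtain the exact optimal failure exponent, in terms of Sibson's information.

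In a fixed linear Gaussian model with informative future observations, failure probability $\delta$ requires a power of $1/\delta$ equally weighted particles. An explicit inflation of the filter covariance reduces this to a power of $\log(1/\delta)$. For dissipative Lipschitz models with Gaussian noise and exponential forgetting, an implementable filter estimates all predictive densities up to time $T$ within a factor of two, with high probability, using $\mathrm{polylog}(T)$ particles. Equal weights need a power of $T$ already for a scalar autoregression.

**Key words:** Auxiliary particle filter, Error exponents, Perfect adaptation, State-space models.

## 1. Introduction

The purpose of this report is to determine where a particle filter should place its particles when it does not yet know the later observations.

Johansen and Doucet [13] showed that designing an APF [18] amounts to choosing a sequence of auxiliary distributions. They advised that these should have thicker tails than the distributions of interest, mentioned resampling from a power of the weights as a related device, and showed by example that perfect adaptation need not improve on standard resampling. This leaves three questions. How much thicker should the tails be? Is thickening useful even when perfect adaptation is available? Could a quite different particle method do better than every APF?

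In section 2 we answer these questions for likelihood estimation with data from the model, within the class of online, conditionally unbiased methods. No mixing assumption is made. Every such method has an implicit auxiliary distribution which limits its reliability, and an idealised APF built on that distribution nearly attains the limit. Optimising gives an explicit family of auxiliary distributions. For products of finite models, this family attains the best possible failure exponent at all but finitely many particle growth rates.

In section 3 we quantify the gain for models with Gaussian noise, and show that it does not depend on the idealisation. Proofs for sections 2 and 3 are given in appendices A and B, respectively.

## 2. Online Particle Filtering

### 2.1 Introduction

Let $\{X_t\}$ be a hidden Markov chain with initial density $\mu$ and transition density $f$, observed through $\{Y_t\}$ with density $g$. The spaces are standard Borel and the dominating measures are $\sigma$-finite. Fix a horizon $T\ge2$ and write

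$$Z_t=p(y_{1:t}),\qquad \pi_t=p(dx_t|y_{1:t}),\qquad \beta_t(x)=p(y_{t+1:T}|x_t=x),\qquad h_t=Z_t\beta_t/Z_T .$$

Thus $\pi_{t|T}=h_t\pi_t$ is the smoothing distribution. The symbols $\mathbb P$ and $\mathbb E$ average over both the model and the algorithm, while $\mathbb P_y$ and $\mathbb E_y$ condition on $Y_{1:T}=y$.

An *auxiliary function* is a measurable $\psi_t>0$ which depends on the data only through $y_{1:t}$ and satisfies $\pi_t(\psi_t)=1$. The corresponding *auxiliary distribution* is $\psi_t\pi_t$. Our results involve the ratio of the smoothing distribution to the auxiliary distribution, evaluated at the true state:

$$L_t=h_t(X_t),\qquad L_t^\psi=h_t(X_t)/\psi_t(X_t). \tag{2.1}$$

Earlier design criteria have mostly been variances. First-stage weights which are optimal for a single step are found in [7, 10], and the optimal proposal is used in [20] to bound the performance of other filters. Twisted filters [12, 22] make much larger gains by using future observations. Bon and Lee [3] resolve the example of [13]: a small modification of perfect adaptation is guaranteed not to increase the asymptotic variance.

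The closest work on sample sizes is that of Chatterjee and Diaconis [5], who relate the size of an importance sample to the tail of a density ratio. Our lower bound adapts their argument. Golowich et al. [11] use similar tails to bound sampling error, polynomially in the number of particles, and give a worst-case lower bound for methods without lookahead. Here the lower bound holds model by model and is matched at exponentially small failure probabilities.

### 2.2 Particle Methods and the APF

#### 2.2.1 A generic online method

**Definition 2.2.1.** *An* online particle method of size $N\ge1$ *generates, given $y$, a filtration $\{\mathcal F_t\}$, adapted measures $\gamma_t=\sum_{i=1}^{N_t}w_t^i\delta_{\xi_t^i}$ with positive weights, and an estimate $\widehat Z\geq0$. For every $t<T$ we require that:*

1. *the law of $\gamma_t$ depends on $y$ only through $y_{1:t}$;*
2. *$\mathbb E_y[\gamma_t]=Z_t\pi_t$ and $\mathbb E_y[\widehat Z|\mathcal F_t]=\gamma_t(\beta_t)$;*
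3. *$\mathbb E_y[N_t]\le N$.*

*It has* equal weights *at time $t$ if $N_t\le N$ and the $w_t^i$ coincide.*

Condition 2 holds whenever each step is conditionally unbiased. The class therefore contains the standard and auxiliary filters, with any valid proposals and first-stage weights and any unbiased resampling scheme, as well as marginal filters. It does not cover MCMC rejuvenation moves, lookahead or deliberately biased schemes. The perfectly adapted filter has equal weights, as does a standard filter just after resampling.

Let $R=\widehat Z/Z_T$. For $0<\varepsilon\le1/2$ we measure failure by

$$\Delta_\varepsilon=\mathbb P(|R-1|>\varepsilon)+\mathbb E[R;\,|R-1|>\varepsilon]. \tag{2.2}$$

The second term is the failure probability under the size-biased law, which is the law of the estimate held by a pseudo-marginal chain at stationarity [1].

#### 2.2.2 A branching APF

Let $Q_t(x,dx')=f(x'|x)g(y_t|x')dx'$. Put $\Gamma_1(dx)=\mu(x)g(y_1|x)dx$, and $\Gamma_t=\gamma_{t-1}Q_t$ for $t\ge2$. Given auxiliary functions $\psi_t$, the algorithm is as follows.

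> **At time $t<T$.**
>
> *Sampling step.* Draw $\{\xi_t^i\}$ as a Poisson process with intensity $N\psi_t\Gamma_t/Z_t$.
>
> *Weighting step.* Set $w_t^i=Z_t/(N\psi_t(\xi_t^i))$.
>
> **At time $T$.** Return $\widehat Z=\Gamma_T(1)$.

This is the APF with first-stage weight $Q_t\psi_t$ and proposal proportional to $fg\psi_t$, with Poisson resampling as in [4]. It has size $N$, and $\psi_t\equiv1$ gives the Poisson version of perfect adaptation. It is an idealisation, since it uses exact integrals and the constants $Z_t$.

#### 2.2.3 Reliability results

**Theorem 2.2.1.** *Consider any online particle method of size $N$ and any $t<T$.*

*(a) For the auxiliary function $\psi_t$ given by the normalised intensity of its particles,*
$$\Delta_\varepsilon\ge\tfrac14\,\mathbb P(L_t^\psi>8N).$$

*(b) If it has equal weights at time $t$, then $\Delta_\varepsilon\ge\frac12\,\mathbb P(L_t>16N)$.*

**Theorem 2.2.2.** *For any auxiliary functions and any $K>0$, the branching APF satisfies*

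$$\Delta_\varepsilon\le\frac{13}{\varepsilon}\,\mathbb P\Big(\max_{t<T}L_t^\psi>K\Big)+8\exp\Big(-\frac{\varepsilon^2N}{32KT}\Big). \tag{2.3}$$

*Sketch of Proof.* A region in which (2.1) greatly exceeds $N$ is seldom visited, so unbiasedness forces large overestimates when it is visited. Conversely, the contribution of the lineages which avoid such regions concentrates exponentially. Full details are in appendices A.1 and A.2.

Taking $K=8N$ shows that the APF family is essentially complete.

**Corollary.** *If some online particle method of size $N$ has $\Delta_\varepsilon\le\delta\le1/2$, then a branching APF of size $256\,NT\varepsilon^{-2}\log(1/\delta)$ has $\Delta_\varepsilon\le60\,T\delta/\varepsilon$.*

#### 2.2.4 APF settings

It remains to make the tail of $L_t^\psi$ small. For $s>0$ define

$$G_{t,s}(x)=\mathbb E[L_t^s\,|\,X_t=x,Y_{1:t}],\qquad I_t(s)=\frac1s\log\mathbb E\Big[\pi_t\big(G_{t,s}^{1/(1+s)}\big)^{1+s}\Big].$$

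The quantity $I_t(s)$ is the conditional form [21] of Sibson's information [19] of order $1+s$, between the state and the future observations given the past ones. The following optimisation is Sibson's identity.

**Proposition 2.2.3.** *If $I_t(s)<\infty$, then $\min_\psi\mathbb E[(L_t^\psi)^s]=e^{sI_t(s)}$, and the almost surely unique minimiser is*

$$\psi_t^{(s)}\propto G_{t,s}^{1/(1+s)}. \tag{2.4}$$

*If this holds for all $t<T$, the branching APF using (2.4) has $\Delta_\varepsilon\le\delta\le 1/2$ whenever*

$$N\ge\frac{32T}{\varepsilon^2}\log\frac{16}{\delta}\;\Big(\frac{26}{\varepsilon\delta}\sum_{t<T}e^{sI_t(s)}\Big)^{1/s}. \tag{2.5}$$

*Moreover, every branching APF has $\mathbb E(R-1)^2=N^{-1}\sum_{t<T}\mathbb E L_t^\psi$, so that $s=1$ minimises the mean square error.*

The quantity $s^{-1}\log G_{t,s}(x)$ is a Rényi divergence between the forecast made from $x$ and the forecast made from the filter. Thus (2.4) favours particles whose forecasts disagree with the consensus.

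If $X_t$ is discrete and is determined by $Y_{1:T}$, then $L_t=1/\pi_t(X_t)$ and the auxiliary distribution is proportional to $\pi_t^{1/(1+s)}$. This is the power rule of [17], applied to the filter probabilities, and it is also the tilted distribution of guessing theory [2].

The family (2.4) is optimal among all methods in the following exact sense. For $\rho>0$ let

$$\mathcal E(\rho)=\min_{t<T}\,\sup_{s>0}\,s\big(\rho-I_t(s)\big),\qquad \mathcal E_{\rm eq}(\rho)=\min_{t<T}\,\sup_{s>0}\big(s\rho-\log\mathbb EL_t^s\big).$$

**Theorem 2.2.4.** *Take a model with finite state and observation spaces, and fix $T$ and $\varepsilon$. Regard $n$ independent copies of it as a single model, and let $N=e^{n\rho}$. For all but finitely many $\rho>0$,*

$$\lim_{n\to\infty}-\frac1n\log\inf\Delta_\varepsilon=\mathcal E(\rho),$$

*where the infimum is over all online particle methods of size $N$. This exponent is approached by branching APFs which use products of the functions (2.4), with $s$ depending on $t$. For methods with equal weights at all $t<T$, the corresponding upper limit is at most $\mathcal E_{\rm eq}(\rho)$.*

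The function $\mathcal E$ plays the part of the reliability function in coding theory [8]. Legendre transforms of the same type govern the simulation of communication channels [15].

### 2.3 Example

Consider the symmetric binary model of [13] with $T=2$, switching probability $p_1$ and observation error probability $p_2\in(0,1)$. Suppose that neither equals $1/2$. Let $\eta=\mathbb P(Y_2\ne X_1)$ and $\zeta=\mathbb P(Y_2\ne Y_1)$, so that

$$1-2\eta=(1-2p_1)(1-2p_2),\qquad 1-2\zeta=(1-2\eta)(1-2p_2).$$

The two values of $G_{1,s}$ differ by

$$\big((1-\eta)^{1+s}-\eta^{1+s}\big)\big((1-\zeta)^{-s}-\zeta^{-s}\big)\ne0 .$$

Hence (2.4) is never constant, and $\mathcal E(\rho)>\mathcal E_{\rm eq}(\rho)$ whenever $\mathbb E\log L_1<\rho<\log\max L_1$.

The difference can be extreme. A uniform auxiliary distribution gives $L_1^\psi\le2$, so $\mathcal E(\rho)=\infty$ for $\rho>\log2$. When $p_1=0$, however, $L_1$ takes the value $1/(2p_2)$, and $\mathcal E_{\rm eq}(\rho)$ is finite for all $\rho<\log(1/(2p_2))$.

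### 2.4 Discussion

In [13], thicker tails protect against error in an approximate predictive likelihood. The results above show that they are needed even when no approximation is made. They protect against observations which have not yet arrived, and equal weights exclude that protection.

Three restrictions should be kept in mind. The general upper bound uses a random population with mean $N$, and we have not proved it for a fixed population. The upper and lower bounds differ by factors of $T$. Finally, the exponent in theorem 2.2.4 is exact for the criterion (2.2); for its first term alone we prove only that this exponent is achievable.

## 3. Models with Gaussian Noise

In this section $c$ and $C$ denote positive constants which may depend on the model and may change from line to line.

### 3.1 Linear Models

Consider a linear Gaussian model with non-singular noise covariances. Let $P_t$ and $P_{t|T}$ be the covariances of $\pi_t$ and $\pi_{t|T}$, and let $\lambda_{t,j}\in[0,1)$ be the eigenvalues of $I-P_t^{-1}P_{t|T}$. Let $\lambda$ be the largest of these over $t<T$, and let $r$ be the largest number which are non-zero at a single $t$.

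**Theorem 3.1.1.** *The auxiliary distribution given by (2.4) is Gaussian, with the mean of $\pi_t$ and covariance*

$$P_t+s\,(P_t-P_{t|T}), \tag{3.1}$$

*and $I_t(s)=\frac12\sum_j\log\frac{1+s\lambda_{t,j}}{1-\lambda_{t,j}}$.*

*Suppose that $\lambda>0$, fix $T$ and $\varepsilon$, and let $\delta\to0$. The size $N$ needed for $\Delta_\varepsilon\le\delta$ is:*

1. *at least $\delta^{-\sqrt\lambda+o(1)}$ for methods with equal weights at all $t<T$;*
2. *of exact order $(\log1/\delta)^{1+r/2}$ for the best branching APF, this order being attained by (3.1) with $s=\log(1/\delta)$;*
3. *at least of order $(\log1/\delta)^{r/2}$ for every online particle method.*

*The lower bounds in 2 and 3 also hold if $\Delta_\varepsilon$ is replaced by $\mathbb P(|R-1|>\varepsilon)$.*

One should therefore inflate exactly that part of the filter covariance which later observations will remove.

There is also a gain in mean square. Under perfect adaptation, time $t$ contributes $\prod_j(1-\lambda_{t,j})^{-1}$ to $N\,\mathbb E(R-1)^2$ for the branching APF. With $s=1$ the contribution is $\prod_j\big((1+\lambda_{t,j})/(1-\lambda_{t,j})\big)^{1/2}$. When the eigenvalues are near one, this is the square root of the former value, up to a factor depending only on the dimension.

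### 3.2 An Implementable Filter for Nonlinear Models

Let $X_t\in\mathbb R^d$, $X_0=0$ and

$$X_t=a(X_{t-1})+V_t,\qquad Y_t=b(X_t)+W_t, \tag{3.2}$$

where the $V_t$ and $W_t$ are independent standard normal vectors. We assume that $a$ and $b$ are Lipschitz, and that $|a(x)|\le\theta|x|+C$ for some $\theta<1$.

We use the marginal, or independent, particle filter [14, 16] with a deliberately wide proposal. Let $q$ be the density of $\mathcal N(0,sI)$, and start from one particle of unit weight at the origin.

> **At time $t\le T$.**
>
> *Sampling step.* Draw $\xi_t^1,\dots,\xi_t^N$ independently from $q$.
>
> *Weighting step.* Set $w_t^i=g(y_t|\xi_t^i)\sum_jw_{t-1}^jf(\xi_t^i|\xi_{t-1}^j)\big/\big(Nq(\xi_t^i)\big)$.

The estimate is $\widehat Z=\sum_iw_T^i$. This is an APF whose auxiliary function, proportional to $q$ divided by the density of $\Gamma_t$, is computed from the particles themselves. It has a fixed population and costs $O(N^2)$ density evaluations per step.

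**Theorem 3.2.1.** *For the model (3.2) there is a constant $C$, independent of $T$, $s$ and $\varepsilon$, such that for all $T\ge1$ and $s\ge1$,*

$$N\ge CT\varepsilon^{-2}s^{d+1}\quad\Longrightarrow\quad\Delta_\varepsilon\le34\,T\varepsilon^{-1}e^{-s}.$$

### 3.3 Long Horizons

Gerber [9] and Del Moral and Gerber [6] study accuracy at all times up to $T$. Under the assumptions of [6], a number of particles logarithmic in $T$ suffices for accuracy in Kolmogorov distance. We consider instead the predictive densities of data generated by the model. Say that a filter *keeps track until $T$* if its estimate of $p(Y_t|Y_{1:t-1})$ is within a factor of two of the truth for every $t\le T$.

**Theorem 3.3.1.** *(a) Suppose that the model (3.2) forgets exponentially, in the sense that for all $0\le u<t$,*

$$\mathbb P\Big(\Big|\log\frac{p(Y_t|Y_{1:t-1})}{p(Y_t|X_u=0,Y_{u+1:t-1})}\Big|>\frac1{10}\Big)\le Ce^{-c(t-u)}. \tag{3.3}$$

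*For $T\ge2$ and $\delta\le1/2$, two staggered and periodically restarted copies of the filter of section 3.2, each with $O(\log^{d+2}(T/\delta))$ particles, keep track until $T$ with probability at least $1-\delta$.*

*(b) Let $d=1$, $b(x)=x$ and $a(x)=\theta x$ with $0<|\theta|<1$. Then (3.3) holds. Put $\lambda_*=\theta^2P_\infty/(\theta^2P_\infty+2)$, where $P_\infty$ is the limiting filter variance. Suppose that a filter estimates $p(\cdot|Y_{1:t})$ by the unweighted average of at most $N$ densities $p(\cdot|x_t=\xi_t^i)$, with the $\xi_t^i$ chosen without using later observations. If it keeps track until $T$ with probability at least $1/2$, then $N\ge T^{\lambda_*-o(1)}$.*

For this autoregression, perfect adaptation thus needs a power of $T$ particles, whatever resampling scheme is used, while $O(\log^3T)$ weighted particles suffice.

## A. Proofs for General Models

Throughout, $M_t=\gamma_t(h_t)/Z_t=\mathbb E_y[R|\mathcal F_t]$.

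### A.1 The Lower Bound

*Proof (Theorem 2.2.1).* The intensity $B\mapsto\mathbb E_y\#\{i:\xi_t^i\in B\}$ depends only on $y_{1:t}$ and has mass at most $N$. It has the same null sets as $\pi_t$, because the weights are positive and $\mathbb E_y\gamma_t=Z_t\pi_t$. Normalising it gives an auxiliary distribution $\psi_t\pi_t$.

(a) Fix $y$, $v>2$ and $K\ge vN$. Let $B=\{h_t>K\psi_t\}$ and

$$p_y=\pi_{t|T}(B)=\mathbb P_y(L_t^\psi>K).$$

The particles in $B$ contribute $\gamma_t(h_t1_B)/Z_t$ to $M_t$, and this contribution has mean $p_y$. On $\{M_t\le v\}$ each particle contributes at most $v$. The expected number of particles in $B$ is at most $N\pi_t(\psi_t1_B)\le Np_y/K$. Hence

$$\mathbb E_y[M_t;M_t>v]\ge(1-vN/K)\,p_y .$$

We also have $\mathbb E_y[R;R>2\,|\,\mathcal F_t]\ge M_t-2$, so that

$$\mathbb E_y[R;R>2]\ge(1-2/v)\,\mathbb E_y[M_t;M_t>v]\ge(1-2/v)(1-vN/K)\,p_y. \tag{A.1}$$

Take $v=4$ and $K=8N$, and average over $y$.

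(b) Let $A=\gamma_t(1)/Z_t$ and $B=\{h_t>16N\}$. If $A\ge1/4$ and some particle lies in $B$, then $M_t>4$. Therefore

$$\mathbb P(L_t>16N)=\mathbb E[\gamma_t(h_t1_B)/Z_t]\le\mathbb E[M_t;M_t>4]+\mathbb E[M_t;A<1/4].$$

By the first inequality in (A.1), the first term is at most $2\,\mathbb E[R;R>2]$.

Given $(Y_{1:t},\gamma_t)$, condition 1 implies that $Y_{t+1:T}$ has density $p(\cdot|Y_{1:t})$. Since $\beta_t(x)$ integrates to one over $y_{t+1:T}$,

$$\mathbb E[R\,|\,Y_{1:t},\gamma_t]=\mathbb E[M_t\,|\,Y_{1:t},\gamma_t]\le A .$$

The second term is thus at most $\frac14\mathbb P(A<1/4)$. Markov's inequality, applied conditionally, gives $\mathbb P(A<1/4)\le2\,\mathbb P(R<1/2)$. The two terms together are at most $2\Delta_\varepsilon$. ∎

Taking $v=32$ and $K=512N$ in (A.1) gives a further consequence. If $p_y\ge3/4$, then $\mathbb E_y[R;R\le2]\le1-\frac34(\frac{15}{16})^2<\frac38$, and so $\mathbb P_y(1/2\le R\le2)<3/4$. Thus

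$$\mathbb P_y(L_t^\psi>512N)\ge\tfrac34\quad\Longrightarrow\quad\mathbb P_y(|R-1|>\varepsilon)\ge\tfrac14. \tag{A.2}$$

### A.2 The Upper Bound

**Lemma A.2.1.** *Let $(U_t)_{0\le t\le m}$ be a non-negative supermartingale with $U_0=1$, and let $R\ge U_m$ satisfy $\mathbb ER=1$. Put $p=1-\mathbb EU_m$ and $\bar U_t=\mathbb E[U_t|\mathcal F_{t-1}]$. Suppose that, for some $\kappa>0$, on the event $\{U_{t-1}\le2\}$,*

$$\mathbb E\big[e^{\omega(U_t-\bar U_t)}\,\big|\,\mathcal F_{t-1}\big]\le e^{2\kappa\omega^2}\quad\text{for all }|\omega|\le1/\kappa .$$

*Then*

$$\mathbb E[1+R;\,|R-1|>\varepsilon]\le\frac{13p}{\varepsilon}+8\exp\Big(-\frac{\varepsilon^2}{32m\kappa}\Big).$$

*Proof.* Let $\omega=\varepsilon/(8m\kappa)$ and $e_0=e^{-\omega\varepsilon/4}$, which is the exponential in the claim. If $\omega<1$, the right side exceeds two and there is nothing to prove. We therefore assume $\omega\ge1$.

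Let $\sigma$ be the first time at which $U_t>2$, or $m$ if there is none. Put

$$S=\sum_{t\le\sigma}(U_t-\bar U_t),\qquad D=\sum_{t\le m}(U_{t-1}-\bar U_t).$$

Then $U_\sigma\le1+S$ and $\mathbb Ee^{\pm\omega S}\le e^{2m\kappa\omega^2}=e^{\omega\varepsilon/4}$. In particular, $\mathbb P(|S|>\varepsilon/2)\le2e_0$.

If $|S|\le\varepsilon/2$, then $\sigma=m$ and $R=1+S-D+(R-U_m)$. Both $D$ and $R-U_m$ are non-negative with mean $p$. The event $F=\{|R-1|>\varepsilon\}$ therefore satisfies

$$\mathbb P(F)\le2e_0+4p/\varepsilon .$$

Next, $\mathbb E[R;F]\le p+2\,\mathbb P(F)+\mathbb E[U_m;U_\sigma>2]$. By optional stopping, and since $x\le e^{\omega(x-1)}$ for $x\ge1$,

$$\mathbb E[U_m;U_\sigma>2]\le\mathbb E[1+S;S>1]\le2e^{-\omega}\,\mathbb Ee^{\omega S}\le2e_0 .$$

Adding these bounds proves the lemma. ∎

*Proof (Theorem 2.2.2).* Fix $y$. The intensity at time $t$ is a sum over the particles at time $t-1$, so each particle may be assigned a parent. Call a particle *good* if $h_k\le K\psi_k$ holds for it and for all its ancestors, at their respective times $k$. Let $U_0=1$ and

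$$U_t=\sum_{i\text{ good}}\frac{h_t(\xi_t^i)}{N\psi_t(\xi_t^i)},\qquad 1\le t\le T-1 .$$

Then $U_{T-1}\le M_{T-1}=R$. Since $Q_t\beta_t=\beta_{t-1}$, we have $\bar U_t\le U_{t-1}$. Taking expectations one generation at a time gives

$$\mathbb E_yU_{T-1}=\mathbb P_y\Big(\max_{t<T}L_t^\psi\le K\Big).$$

Given $\mathcal F_{t-1}$, the variable $U_t$ is compound Poisson with jumps in $[0,\kappa]$, where $\kappa=K/N$. As $e^x-1-x\le x^2$ for $|x|\le1$, its centred cumulant generating function is at most $\omega^2\kappa\bar U_t$ for $|\omega|\le1/\kappa$. Apply lemma A.2.1 and average over $y$. ∎

### A.3 The Optimal Auxiliary Functions

*Proof (Proposition 2.2.3).* Write $G=G_{t,s}$. By Jensen's inequality, $G\ge1$ almost everywhere under $\pi_t$. We have $\mathbb E[(L_t^\psi)^s|Y_{1:t}]=\pi_t(G\psi_t^{-s})$, and Hölder's inequality gives

$$\pi_t\big(G^{1/(1+s)}\big)\le\pi_t(G\psi_t^{-s})^{1/(1+s)}\,\pi_t(\psi_t)^{s/(1+s)},$$

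with equality exactly for (2.4).

To obtain (2.5), apply Markov's inequality and a union bound in (2.3), choosing $K$ so that the first term is at most $\delta/2$.

Finally, given $y$, the martingale $M_t$ starts from $M_0=1$ and ends at $M_{T-1}=R$. Its increments have conditional variance $\Gamma_t(h_t^2/\psi_t)/(NZ_t)$, whose mean is $\mathbb E_y[L_t^\psi]/N$. ∎

*Proof (Theorem 2.2.4).* For achievability, choose $s_t>0$ for each $t$ and use the product of the functions $\psi_t^{(s_t)}$ over the $n$ copies. Apply (2.3) with $K=N/n^2$. The second term is $O(e^{-cn^2})$, and by Markov's inequality the first is at most

$$\frac{13}{\varepsilon}\sum_{t<T}K^{-s_t}e^{ns_tI_t(s_t)} .$$

Optimising over the $s_t$ shows that the lower limit is at least $\mathcal E(\rho)$.

For the converse, fix $t$. Let $\Lambda(s)=sI_t(s)$, which is smooth on $[0,\infty)$ because the spaces are finite. Write $L^{(s)}$ for the ratio (2.1) of one copy under $\psi_t^{(s)}$, with $\psi_t^{(0)}\equiv1$, and define

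$$d\widetilde{\mathbb P}_s=e^{-\Lambda(s)}\big(L^{(s)}\big)^s\,d\mathbb P .$$

This measure has two useful properties.

- Under $\widetilde{\mathbb P}_s$, the law of $X_t$ given $Y_{1:t}$ is proportional to $G_{t,s}(\psi_t^{(s)})^{-s}\pi_t$. It therefore equals $\psi_t^{(s)}\pi_t$.
- We have $\Lambda(s')\le\log\mathbb E(L^{(s)})^{s'}$ for all $s'>0$, with equality at $s'=s$. Hence $\Lambda'(s)=\widetilde{\mathbb E}_s\log L^{(s)}$ for $s>0$, and also at $s=0$ by continuity.

Choose $s$ with $\Lambda'(s)>\rho$. Let $\psi$ be any auxiliary function for the $n$ copies, not necessarily a product, and let $\Pi_n$ be the product of the $n$ ratios $L^{(s)}$. By the first property, $\Pi_n/L_t^\psi$ has mean one under $\widetilde{\mathbb P}_s^{\otimes n}$. By the second, $n^{-1}\log\Pi_n\to\Lambda'(s)$ in probability under that law. For each $\eta>0$, the event

$$\big\{L_t^\psi>8N,\ \ \log\Pi_n\le n(\Lambda'(s)+\eta)\big\}$$

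thus has tilted probability tending to one, uniformly in $\psi$. Changing measure and applying theorem 2.2.1(a) gives

$$\limsup_{n\to\infty}-\frac1n\log\inf\Delta_\varepsilon\le s\Lambda'(s)-\Lambda(s). \tag{A.3}$$

The function $I_t(s)=\min_\psi\log\|L_t^\psi\|_s$ is non-decreasing and bounded. Exclude the case $\rho=I_t(\infty)$. If $\rho>I_t(\infty)$, the $t$-th supremum in $\mathcal E(\rho)$ is infinite and there is nothing to prove.

If $\rho<I_t(\infty)$, then $s_*=\inf\{s\ge0:\Lambda'(s)>\rho\}$ is finite, and either $s_*=0$ or $\Lambda'(s_*)=\rho$. Let $s\to s_*$ in (A.3), through values with $\Lambda'(s)>\rho$. The right side tends to $s_*\rho-\Lambda(s_*)$, which is at most the $t$-th supremum. Minimising over $t$ completes the converse.

For equal weights, combine theorem 2.2.1(b) with Cramér's theorem for the sum of $n$ independent copies of $\log L_t$, excluding the values $\rho=\log\max L_t$. ∎

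## B. Proofs for Gaussian Noise

We write $\phi_v$ for the density of $\mathcal N(0,v)$, and $\phi$ for a standard normal density.

### B.1 Linear Models

*Proof (Theorem 3.1.1).* Fix $t$ and condition on $Y_{1:t}$. Choose affine coordinates in which $\pi_t=\mathcal N(0,I)$ and $P_{t|T}=\mathrm{diag}(1-\lambda_j)$. Then $X_t=m+e$, where the smoothing mean $m\sim\mathcal N(0,\mathrm{diag}(\lambda_j))$ and the error $e\sim\mathcal N(0,P_{t|T})$ are independent.

Identifying measures with their densities, $\pi_t(x)^{1+s}G_{t,s}(x)=\mathbb E[\pi_{t|T}(x)^{1+s}|Y_{1:t}]$. This factorises over the coordinates, and a Gaussian integral gives

$$\mathbb E\big[\phi_{1-\lambda_j}(x_j-m_j)^{1+s}\big]=\Big(\frac{1+s\lambda_j}{1-\lambda_j}\Big)^{s/2}\phi_{1+s\lambda_j}(x_j)^{1+s}.$$

This proves (3.1) and the formula for $I_t(s)$. The upper bound in statement 2 follows from (2.5), because $e^{I_t(s)}=O(s^{r/2})$.

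*Statement 1.* We have

$$\log L_t=\sum_j\Big[-\tfrac12\log(1-\lambda_j)+\tfrac12\Big(X_{t,j}^2-\frac{e_j^2}{1-\lambda_j}\Big)\Big].$$

The variables $X_{t,j}\pm e_j/\sqrt{1-\lambda_j}$ are independent, with variances $2(1\pm\sqrt{1-\lambda_j})$. Hence $\log L_t$ is a non-negative constant plus $\sum_j\sqrt{\lambda_j}\,B_jB_j'$, where the $B_j$ and $B_j'$ are independent standard normals. In particular $\mathbb EL_t=\prod_j(1-\lambda_j)^{-1}$.

Choose $t$ with $\lambda_1=\lambda$. The remaining terms are symmetric, so

$$\mathbb P(\log L_t>x)\ge\tfrac12\,\mathbb P\big(B_1>(x/\sqrt\lambda)^{1/2}\big)^2=e^{-x/\sqrt\lambda+o(x)} .$$

Now apply theorem 2.2.1(b).

*Statement 3.* Choose $t$ with $r$ non-zero eigenvalues. Regard $m$ as a vector in the corresponding $r$ coordinates, and write $x'$ for those coordinates of $x$. Let $c_0=4\sqrt r$ and $C_m=\{x:|x'-m|\le c_0\}$. Markov's inequality gives $\pi_{t|T}(C_m)\ge15/16$.

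Let $\nu=\psi_t\pi_t$ be any auxiliary distribution, and let $\ell\ge1$. The average of $\nu(C_m)$ over the ball $\{|m|\le\ell\}$ is at most $(c_0/\ell)^r$. Therefore

$$\nu(C_m)\le2(c_0/\ell)^r \tag{B.1}$$

on at least half of that ball. Since $m$ is a non-degenerate Gaussian vector, (B.1) holds with probability at least $e^{-C\ell^2}$.

Take $K=512N$ and $\ell=c_0(11K)^{1/r}$. On the event (B.1),

$$\mathbb P_y(L_t^\psi>K)\ge\pi_{t|T}(C_m)-K\nu(C_m)\ge3/4 .$$

By (A.2), every method has $\mathbb P(|R-1|>\varepsilon)\ge\frac14\exp(-CN^{2/r})$.

*The lower bound in statement 2.* Given $y$, the families descending from the first generation of a branching APF form a Poisson process. Let $H$ be the event that no family has a particle in $C_m$ at time $t$. The expected number of families which do have one is at most $N\nu(C_m)$, so $\mathbb P_y(H)\ge e^{-N\nu(C_m)}$.

Conditioning on $H$ simply removes those families from the intensity. Hence

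$$\mathbb E_y[R|H]=\mathbb E_y[M_t|H]\le\pi_{t|T}(C_m^c)\le1/16,$$

and $\mathbb P_y(R<1/2\,|\,H)\ge7/8$. Using (B.1) with $\ell=N^{1/(r+2)}$ gives $\mathbb P(R<1/2)\ge\frac78\exp(-CN^{2/(r+2)})$. ∎

### B.2 Nonlinear Models

*Proof (Theorem 3.2.1).* Given $y$, the signal is a Markov chain with transition densities

$$k_t(x,x')=f(x'|x)g(y_t|x')\beta_t(x')/\beta_{t-1}(x),$$

where $\beta_T=1$ and $\beta_0(0)=Z_T$.

*Concentration.* Start from $u_0=1$ at the origin, and define

$$u_t^i=\sum_ju_{t-1}^j\,\frac{k_t(\xi_{t-1}^j,\xi_t^i)}{Nq(\xi_t^i)}\,1\big\{k_t(\xi_{t-1}^j,\xi_t^i)\le Kq(\xi_t^i)\big\},\qquad U_t=\sum_iu_t^i .$$

Without the indicators we would have $u_t^i=w_t^i\beta_t(\xi_t^i)/Z_T$. Hence $U_T\le R$. Moreover $U_t$ is a supermartingale, and

$$\mathbb E_yU_T=\mathbb P_y\big(k_t(X_{t-1},X_t)\le Kq(X_t)\text{ for all }t\le T\big).$$

Given $\mathcal F_{t-1}$ with $U_{t-1}\le2$, the $u_t^i$ are independent and lie in $[0,\kappa]$, where $\kappa=2K/N$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then verifies the hypothesis of lemma A.2.1. Thus

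$$\Delta_\varepsilon\le\frac{13}{\varepsilon}\sum_{t\le T}\mathbb P\big(k_t(X_{t-1},X_t)>Kq(X_t)\big)+8\exp\Big(-\frac{\varepsilon^2N}{64KT}\Big). \tag{B.2}$$

*The proposal density.* Since $|X_t|\le\sum_{j<t}\theta^j(C+|V_{t-j}|)$, we have $\|X_t\|_s\le C\sqrt s$ uniformly in $t$. Consequently

$$\mathbb P(|X_t|>C\sqrt s)\le e^{-s},\qquad s\ge1. \tag{B.3}$$

Outside this event, $q(X_t)\ge cs^{-d/2}$.

*The conditional density.* Write $k=k_t(X_{t-1},X_t)$. For $z\in\mathbb R^d$, let $\varrho_z=k_t(X_{t-1},X_t+z)/k$, so that $\int\varrho_z\,dz=1/k$.

Let $\varrho_z'$ be the factor by which the joint density of $(X_{1:T},Y_{1:T})$ changes when $X_t$ alone is replaced by $X_t+z$. Then $\varrho_z=\mathbb E[\varrho_z'|X_{t-1},X_t,Y_{t:T}]$, and

$$\varrho_z'=\frac{\phi(V_t+z)}{\phi(V_t)}\cdot\frac{\phi(W_t-b(X_t+z)+b(X_t))}{\phi(W_t)}\cdot\frac{\phi(V_{t+1}-a(X_t+z)+a(X_t))}{\phi(V_{t+1})},$$

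with the last factor absent when $t=T$.

For a standard normal $V$ and a fixed $v$, we have $\mathbb E[(\phi(V+v)/\phi(V))^{-s}]=e^{s(s+1)|v|^2/2}$. Put $J=1+\mathrm{Lip}(a)^2+\mathrm{Lip}(b)^2$. Integrate out $V_{t+1}$ and $W_t$ first, and then $V_t$. For $|z|\le s^{-1/2}$ this gives

$$\mathbb E[\varrho_z^{-s}]\le\mathbb E[(\varrho_z')^{-s}]\le e^{s(s+1)J|z|^2/2}\le e^{Js}.$$

Let $B$ be the ball of radius $s^{-1/2}$, with volume $|B|$. Since $1/k\ge\int_B\varrho_z\,dz$, Jensen's inequality yields

$$k^s\le|B|^{-s-1}\int_B\varrho_z^{-s}\,dz .$$

Hence $\|k\|_s\le e^J/|B|=Cs^{d/2}$, and $k\le eCs^{d/2}$ with probability at least $1-e^{-s}$.

With $K=Cs^d$, each probability in (B.2) is therefore at most $2e^{-s}$. The last term is at most $8e^{-s}$ once $N\ge64KT\varepsilon^{-2}s$. ∎

### B.3 Long Horizons

*Proof (Theorem 3.3.1(a)).* Let $s_0=\log(T/\delta)$ and $\ell=\lceil Cs_0\rceil$. At each time $u=0,\ell,2\ell,\dots$, start a filter as though $X_u=0$, and run it for $2\ell$ steps. At time $t$, use the oldest running copy, and estimate the predictive density by the ratio of its last two likelihood estimates.

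For that copy either $u=0$ or $t-u>\ell$. By (3.3), with probability at least $1-\delta/2$, all the exact restarted predictive densities are within a factor $e^{1/10}$ of the true ones.

At most $2T$ likelihood estimates are computed. Let $F$ be the event that a given one has relative error above $1/10$, its target being $p(Y_{u+1:t}|X_u=0)$. If $X_u$ were zero, theorem 3.2.1 would bound the probability of $F$ by $680\,\ell e^{-s}$, provided that $N\ge C\ell s^{d+1}$.

Given $X_u=x$, the law of the subsequent states and observations has a density with respect to the law for $x=0$. Its second moment is $e^{|a(x)-a(0)|^2}$. The Cauchy–Schwarz inequality and (B.3), used at level $3s_0$, give

$$\mathbb P(F)\le e^{-3s_0}+e^{Cs_0}\,(680\,\ell e^{-s})^{1/2}.$$

This is at most $\delta/(4T)$ when $s$ is a sufficiently large multiple of $s_0$. A union bound and the inequality $\frac{11}{9}e^{1/10}<2$ complete the proof, with $N=O(s_0^{d+2})$. ∎

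*Proof (Theorem 3.3.1(b)).* The Kalman recursions are

$$P_t=\frac{\theta^2P_{t-1}+1}{\theta^2P_{t-1}+2},\qquad m_t=(1-P_t)\theta m_{t-1}+P_tY_t .$$

The first map has derivative at most $1/4$, and $|(1-P_t)\theta|\le1/2$. All the means are bounded in $L^2$. The true and restarted predictive variances thus differ by $O(e^{-c(t-u)})$, as do the predictive means in $L^2$. The logarithm in (3.3) has $L^1$ norm of the same order, and Markov's inequality proves (3.3).

Now condition on $Y_{1:t}$ and on the particles up to time $t$, and standardise $Y_{t+1}$ to be $\mathcal N(0,1)$. The estimate is an average of at most $N$ densities $\phi_v(\cdot-m_i)$, where

$$v=1-\lambda_t,\qquad \lambda_t=\frac{\theta^2P_t}{\theta^2P_t+2}\to\lambda_* .$$

For $t\ge1$ the value $v$ stays in a compact subset of $(0,1)$, so the constants below are uniform in $t$. Let $r_i(y)=\phi_v(y-m_i)/\phi(y)$, and let $\bar r$ be the average of the $r_i$. Put $y_0=(2\lambda_t^{-1}\log N)^{1/2}+C_2$, with $C_2\ge2$ to be chosen.

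We claim that $\bar r\notin[1/2,2]$ throughout at least one of the intervals

$$[y_0-2,\,y_0-1],\qquad[y_0-\tfrac12,\,y_0+\tfrac12],\qquad[y_0+1,\,y_0+2].$$

Otherwise there are points $y_1<y_2<y_3$, one in each interval, at which $\bar r\in[1/2,2]$. Put $z_i=(m_i-\lambda_ty_2)/v$, and let $p_i\propto r_i(y_2)$ be probability weights. For $j=1,3$,

$$e^{-\lambda_t(y_j-y_2)^2/(2v)}\sum_ip_ie^{z_i(y_j-y_2)}=\frac{\bar r(y_j)}{\bar r(y_2)}\le4 .$$

The two differences $y_j-y_2$ have opposite signs, and their moduli lie in $[1/2,5/2]$. Hence $\sum_ip_ie^{|z_i|/2}\le C$, and some $i$ has $|z_i|\le C_1$. For this $i$ we have $y_2-m_i=v(y_2-z_i)$, so that

$$\bar r(y_2)\ge\frac{r_i(y_2)}{N}\ge\frac1N\exp\Big(\tfrac12\lambda_ty_2^2-C_1y_2-\tfrac12C_1^2\Big).$$

The right side exceeds two if $C_2$ is large enough. This contradiction proves the claim.

The conditional probability of losing track at time $t+1$ is therefore at least $\phi(y_0+2)$. For every $\lambda'\in(0,\lambda_*)$ and all $t$ beyond some $t_0$, this is at least $cN^{-1/\lambda'}$. The probability of keeping track until $T$ is then at most

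$$\exp\big(-c\,(T-t_0-1)\,N^{-1/\lambda'}\big).$$

For large $T$, this can reach $1/2$ only if $N\ge cT^{\lambda'}$. Since $\lambda'<\lambda_*$ was arbitrary, the result follows. ∎
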